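# Contextual Pricing for Smooth and Linear Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts prices for $T$ items with features in $[0,1]^d$ and sees only whether some buyer accepted each price. For $L$-Lipschitz buyers, Mao, Paes Leme and Schneider showed that the optimal regret has order $(LT)^{d/(d+1)}$. We strengthen their theorem by finding the optimal regret for every modulus of smoothness between the Lipschitz and the quadratic one, for populations of any size. For buyers with Hölder exponent $s\in[1,2]$ it is $\Theta_d(T^{d/(d+s)})$, even though the highest valuation need not be differentiable. For Lipschitz buyers we also show that the leading constant is $1\pm O((\log d)/d)$.

As a consequence, the optimal regret against a population of linear buyers is $\Theta_d(T^{(d-1)/(d+1)})$. This improves their bound of $O_d(T^{(d-1)/d})$ and settles a problem they left open. We also determine the dependence on the number of linear buyers up to logarithmic factors. With just two, the optimal regret is $\Theta_d(T^{d/(2d+2)})$.

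## 1 Introduction

A seller who asks too much finds out at once, because the item goes unsold. A seller who asks too little may never find out. With many buyers, one of them may have the highest value for only a small set of products, and every unsuccessful attempt to find that buyer costs a sale.

We work in the model of Mao, Paes Leme and Schneider [11]. In round $t$ an item with features $x_t$ arrives, and the seller posts a price. The item sells if the price is at most $f(x_t)=\sup_iV_i(x_t)$, where the $V_i$ are the buyers' unknown valuations.

For $L$-Lipschitz buyers, [11, Theorems 4 and 7] gives regret of order $(LT)^{d/(d+1)}$. That paper treats linear buyers by viewing $f$ as a Lipschitz function of $d-1$ variables. This leaves a polynomial gap between $O_d(T^{(d-1)/d})$ and $\Omega_d(T^{(d-1)/(d+1)})$. Our results are the following.

- **Smooth buyers.** If all valuations have modulus of smoothness $\omega$, the optimal regret is $\Theta_d(h^{-d})$, where $Th^d\omega(Lh)=1$ (Theorems 2 and 7). The case $\omega(r)=r$ gives the rate of [11]. Every $\omega(r)=o(r)$ gives a strictly better rate.
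- **Lipschitz buyers.** For large $T$, the optimal regret is $(1\pm O(\frac{\log d}{d}))(LT)^{d/(d+1)}$ (Theorems 3 and 8).
- **Linear buyers.** The optimal regret for an arbitrary population is $\Theta_d(T^{(d-1)/(d+1)})$ (Corollary 9). For $b$ buyers with $2\le b\le T^{(d-1)/(d+1)}$, it is $\tilde\Theta_d\big(b^{(d-2)/(2d-2)}\,T^{d/(2d+2)}\big)$ (Theorems 10 and 12).

A maximum of smooth functions has kinks, so it cannot be approximated well by fitting a polynomial on each cell of a grid. In one dimension we show that the total cost of the kinks is small. In higher dimensions we approximate $f$ by a maximum of paraboloids and learn it at several accuracies at once. The coarse learners are biased upward, since overestimates reveal themselves while underestimates must be searched for.

Section 2 gives the algorithms, Section 3 the lower bounds, and Section 4 the results for linear buyers. The appendices contain every proof not given in the body.

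### 1.1 Related Work

Kleinberg and Leighton [8] showed that pricing for one fixed value has regret $\Theta(\log\log T)$. This rate was extended to one linear buyer by Paes Leme and Schneider [12] and by Liu, Paes Leme and Schneider [10]. Zuo [15] made the Lipschitz algorithms of [11] robust to corruptions, and Tullii et al. [14] study Hölder valuations with noise. Feng et al. [4] obtain doubly logarithmic regret in two-sided markets with many linear traders, but there each trader's response is observed. To our knowledge, the bounds of [11] were the best known for the problems studied here.

We borrow several tools. Trading one kind of mistake for the other, and detecting the hidden kind by random tests, are ideas from the work of Helmbold, Littlestone and Long on apple tasting [6, 7]; see also [13]. Lemma 5 is an asymmetric form of Littlestone's Winnow [9]. Approximation by maxima of paraboloids is standard in max-plus numerical analysis [1, 5] and is related to Dudley's polytope approximation [3]. Volumes of inflated convex sets and randomly perturbed guesses are used in [10]. Algorithms 1 and 2 build on the partition refinement of [11], and Section 3 adapts that paper's lower bound.

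### 1.2 Pricing with a modulus of smoothness

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the unit ball. As in [11], "$L$-Lipschitz" refers to the sup norm. We assume $L\ge1$.

**Definition 1.** *A modulus is a function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$, such that $\omega(r)/r$ is nondecreasing and $\omega(r)/r^2$ is nonincreasing. The class $\mathcal F_\omega(L)$ consists of the functions $f:[0,1]^d\to[0,1]$ for which every $x$ has a vector $\xi(x)$ with $|\xi(x)|\le L$ and*
$$f(y)\ge f(x)+\langle\xi(x),y-x\rangle-\omega(L|y-x|)\quad\text{for all }y.\tag{1}$$

For $\omega(r)=r$, the class contains all $L$-Lipschitz functions into $[0,1]$. For $\omega(r)=r^s$ with $1<s\le2$, it contains those whose gradient is bounded by $L$ and is $(s-1)$-Hölder with constant $L^s$.

The class is closed under suprema: choose valuations with $V_n(x)\to f(x)$ and pass to a subsequence along which their slopes at $x$ converge. A whole population is therefore described by one $f\in\mathcal F_\omega(L)$.

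The adversary fixes $f$ and may choose each $x_t$ using the past. The seller knows $\omega$, $L$ and $T$, posts $p_t\ge0$, and observes $\mathbf 1\{p_t\le f(x_t)\}$. The *regret* is the expectation of
$$\sum_t\big(f(x_t)-p_t\mathbf 1\{p_t\le f(x_t)\}\big).$$
For $T\ge L^d$, the *critical scale* is the solution $h\le1/L$ of
$$Th^d\omega(Lh)=1.$$

We use **Bronshtein's theorem** [2], which gives two bounds for $0<\delta\le1$.

- The convex $1$-Lipschitz functions $[0,1]^d\to[-1,1]$ have a sup-norm $\delta$-cover of size $\exp(O_d(\delta^{-d/2}))$.
- For $d\ge2$, the nonempty compact convex subsets of $\mathbb B$ have a Hausdorff $\delta$-cover of size $\exp(O_d(\delta^{-(d-1)/2}))$.

## 2 Algorithms for pricing smooth buyers

**Theorem 2.** *For every modulus $\omega$ and all $T\ge L^d$, some algorithm has regret $O_d(h^{-d})$ on $\mathcal F_\omega(L)$, where $h$ is the critical scale. For $\omega(r)=r^s$, this is $O_d((L^sT)^{d/(d+s)})$.*

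For $d=1$ the algorithm is deterministic and efficient. For $d\ge2$ it is randomized and uses exponentially many experts. We also give a variant that runs in time polynomial in $T$ for fixed $d$ and loses a factor $O(\log^{3/2}2T)$. Appendix A reduces the theorem to $L=1$, which we assume in Sections 2.2 and 2.3.

### 2.1 Descending prices

The first algorithm gives our leading constant for Lipschitz buyers. It also initializes the second algorithm.

> **Algorithm 1** (Lipschitz constant $L$, width $w\le1/2$, integer $k\ge1$).
>
> 1. Let $w_j=2^jw$, up to the first $j$ with $w_j\ge1$. The level-$j$ cells partition $[0,1]^d$ along the grid of side $w_j$. Open the single top cell with price $1$.
> 2. Given $x$, take the open cell $Q\ni x$ of lowest level $j$. Post $\max(0,\pi_Q)$, where $\pi_Q$ is the price of $Q$.
> 3. After a refusal, lower $\pi_Q$ by $Lw_j/k$. After a sale with $j>0$, open the children of $Q$ with price $\pi_Q+2Lw_j$.

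**Theorem 3.** *Fix $d$ and $L$. With suitable $w$ and $k$, the regret of Algorithm 1 on $L$-Lipschitz functions is at most*
$$\big(1+15/d+o(1)\big)\,d^{2/(d+1)}\,(LT)^{d/(d+1)}\qquad(T\to\infty).$$

### 2.2 One dimension

On each short interval, the seller acts as though $f$ were affine and searches cautiously, as in [8, 10]. A growing safety margin absorbs the error in this assumption.

> **Algorithm 2** ($\varepsilon=\omega(h)$, $\delta=h^{1/4}$).
>
> 1. While the level-0 cell of $x$ is unopened, follow Algorithm 1 with Lipschitz constant $2$, $w=h$ and $k=1$. When the cell opens, this yields an interval $Y\subseteq[0,1]$ of length at most $12h$ that contains its $f$-values.
> 2. Each interval $I$ in use, initially a level-0 cell, holds a margin $\mu$ and a set $P$ of affine functions. At first $\mu=0$, and $P$ consists of the affine functions mapping $I$ into $Y$.
> 3. Given $x\in I$, let $[y^-,y^+]=\{\ell(x):\ell\in P\}$ and $W=y^+-y^-$.
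>    - If $W>\varepsilon$, post $p=y^-+\delta W$. Restrict $P$ to $\ell(x)\ge p$ after a sale, and to $\ell(x)\le p$ after a refusal.
>    - Otherwise post $\max(0,y^--\mu)$, and add $\varepsilon$ to $\mu$ after a refusal.
> 4. After $\lceil1/\varepsilon\rceil$ rounds in $I$, bisect it. Both halves start afresh with the same $Y$.

An interval on which $f$ is within about $u$ of an affine function costs $O(1+u/\varepsilon)$. By (1) the slopes of $f$ are nearly increasing, so these errors telescope.

### 2.3 Higher dimensions

A *predictor with tolerance $\varepsilon$* outputs an estimate $a\in[-\infty,\infty)$ for each context $x$. It changes state only when it receives one of two notices.

- *Too low*, which may be sent only if $f(x)\ge a+\varepsilon$.
- *Too high*, which comes with a price $y$ satisfying $f(x)<y\le a$.

A predictor is *safe* if $a>f(x)-\varepsilon$ always holds.

> **Algorithm 3** (predictors $A_0,\dots,A_J$ with tolerances $\varepsilon_0<\dots<\varepsilon_J$, where $J\ge1$ and $A_J$ is safe; probabilities $q_0,\dots,q_{J-1}$).
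>
> 1. Obtain the estimates $a_j$ and set $p=\max(0,a_0)$.
> 2. If $a_j\ge p+\varepsilon_0$ for some $j\ge1$, choose one such $j$. Post $p$ or $p+\varepsilon_0$ with equal probability. If $p+\varepsilon_0$ is accepted, send *too low* to $A_0$. If it is refused, send *too high* to $A_j$ with $y=p+\varepsilon_0$.
> 3. Otherwise post $p+2\varepsilon_j$ with probability $q_j$ for each $j<J$, and $p$ with the remaining probability. If $p+2\varepsilon_j$ is accepted, send *too low* to $A_j$.
> 4. In either case, if $p$ is posted and refused, send *too high* to $A_0$ with $y=p$.

Call a *too high* notice to $A_j$, $j\ge1$, *loose* if $y>f(x)+\varepsilon_0$.

**Lemma 4.** *(a) The expected number of loose notices is at most the expected number of too-high notices to $A_0$.*

*(b) Suppose that, whatever the $q_j$, predictor $A_j$ receives in expectation at most $N_j^+$ too-high notices and at most $N_j^->0$ too-low notices. Then suitable $q_j$ give regret*
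$$O\Big(\varepsilon_0T+N_0^-+\sum_{j\le J}N_j^++\sum_{j<J}\sqrt{T\varepsilon_{j+1}N_j^-}\Big).$$

We build predictors from *experts*. An expert outputs $g(x)\in[-\infty,\infty)$ and changes state only when it is *charged* with a price $y$ satisfying $f(x)<y\le g(x)$.

**Lemma 5.** *Among $N$ experts, suppose an unknown set of $r$ good experts always satisfies $\max_{\text{good }i}g_i(x)>f(x)-\varepsilon$. Given $H\ge r\log_2(2N)$ and $B>0$, there is a predictor with tolerance $\varepsilon$ and the following guarantee. If the good experts together receive at most $B$ charges in expectation, then one may take $N^-=3H$ and $N^+=8H+4B$.*

The bound $N^-$ does not depend on $B$. We can therefore use a small number of experts, each of which starts from a rough overestimate of $f$ and works downward. The next lemma supplies them. Put $m(\varepsilon)=(\omega^{-1}(\varepsilon))^{-d}$.

**Lemma 6.** *For $0<\varepsilon\le1$ there are $O_d(m(\varepsilon))$ paraboloids $\varphi_z$, $z\in Z$, such that every $f\in\mathcal F_\omega(1)$ satisfies*
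$$f-\varepsilon/4\le\max_{z\in Z}\,(c_z(f)-\varphi_z)\le f,\qquad\text{where }c_z(f)=\inf_{y\in[0,1]^d}\,(f(y)+\varphi_z(y)).$$
*Moreover, $\mathcal F_\omega(1)$ has a sup-norm $\varepsilon$-cover of size $\exp(O_d(m(\varepsilon)))$.*

## 3 Lower bounds for pricing smooth buyers

Both lower bounds need only one buyer and a context sequence fixed in advance. They hold for randomized sellers.

**Theorem 7.** *For $T\ge L^d$, every algorithm has regret $\Omega_d(h^{-d})$ on some $f\in\mathcal F_\omega(L)$.*

**Theorem 8.** *Fix $d$ and $L$. As $T\to\infty$, every algorithm has regret at least*
$$\Big(\frac{d+1}{d+2}-o(1)\Big)(d+2)^{-1/(d+1)}(LT)^{d/(d+1)}$$
*on some $L$-Lipschitz function.*

In both proofs, each point of a grid independently receives one of two values. The seller must then either risk a sale there or accept repeated underpricing. The constants in Theorems 3 and 8 are both $1\pm O((\log d)/d)$ as $d$ grows.

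## 4 Contextual Pricing for Linear Buyers

Let $d\ge2$ and $V_i(x)=\langle v_i,x\rangle$ with $v_i\in[0,1]^d$.

Dividing a nonzero context by $\|x\|_\infty$ moves it to one of the $d$ faces $\{x_j=1\}$. On each face, $f/d$ is a supremum of affine functions of $d-1$ variables, and it lies in $\mathcal F_\omega(1)$ for $\omega(r)=r^2$. Run the algorithm of Theorem 2 on each face and multiply its prices by $d\|x\|_\infty$. This multiplies losses by at most $d$. Together with the lower bound of $\Omega_d(T^{(d-1)/(d+1)})$ from [11], we obtain the following.

**Corollary 9.** *The optimal regret against an arbitrary population of linear buyers is $\Theta_d(T^{(d-1)/(d+1)})$.*

Now suppose the seller knows that there are at most $b\ge2$ buyers. Define
$$b_T=T^{(d-1)/(d+1)},\qquad R(b,T)=\min(b,b_T)^{(d-2)/(2d-2)}\,T^{d/(2d+2)}.$$
For $b\le b_T$, both bounds below use the parameters
$$n=(b_T/b)^{d/(2d-2)}\ge1,\qquad\Delta=b^{-2/(d-1)},\qquad\varepsilon=\Delta n^{-2/d}.$$
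They satisfy
$$R(b,T)=bn=\Delta^{1/2}\varepsilon^{-d/2}\le b_T,\qquad T\varepsilon=bn^2.\tag{2}$$

**Theorem 10.** *Some algorithm has regret $O_d(R(b,T)\log^2 2T)$ against $b$ linear buyers. The bound improves to $O_d(R(b,T))$ if $d=2$ or $b\ge b_T$. It improves to $O_{d,\gamma}(R(b,T))$ if $b\le T^\gamma$ for a fixed $\gamma<(d-1)/(d+1)$.*

The proof bounds how often a supporting hyperplane can cut deeply into an outer approximation of a convex body. Write $\sigma_K(x)=\max_{v\in K}\langle v,x\rangle$.

**Lemma 11.** *Let $K\subseteq2\mathbb B$ be nonempty, compact and convex, and let $0<\eta\le1$ and $0<D\le8$. Suppose that unit vectors $x_1,\dots,x_N$ and points $v_t\in K+D\mathbb B$ satisfy*
$$\langle v_t,x_t\rangle\ge\sigma_K(x_t)+\eta,\qquad\langle v_t,x_s\rangle\le\sigma_K(x_s)\quad(s<t).$$
*Then $N=O_d(D^{1/2}\eta^{-d/2})$.*

**Theorem 12.** *For $b\ge2$ and $T\ge T_0(d)$, every algorithm has regret $\Omega_d(R(b,T))$ against some population of at most $b$ linear buyers.*

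*Proof.* Replacing $b$ by $\lfloor b_T\rfloor$ if necessary, assume $b\le b_T$. Let $k=d-1$. We use contexts $(x,1)$ with $x\in[0,1]^k$, so a buyer is an affine function of $x$ with coefficients in $[0,1]$.

*An expanding sequence of points.* For $\theta\le1/8$, take a maximal $4\sqrt\theta$-separated set of unit vectors in $\mathbb R^k$. It has $\Omega_d(\theta^{-(k-1)/2})$ elements, and their pairwise inner products are at most $1-8\theta$. Scale this set by each radius $1/8,\,1/8+\theta,\dots$ up to $1/4$. This gives $\Omega_d(\theta^{-d/2})$ points.

Choose $\theta=\Theta_d(n^{-2/d})$ so that there are at least $N=\lceil4n\rceil$ points. List $N$ of them as $y_l=r_lu_l$, with $|u_l|=1$, in order of nondecreasing radius. The functions $\lambda_l(y)=(\langle u_l,y\rangle-r_l+\theta)/2$ satisfy
$$\lambda_l(y_l)=\theta/2,\qquad\lambda_l(y_{l'})\le0\ \ (l'<l),\qquad\lambda_l(y)\le|y|/2.$$

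*The buyers.* Split $[0,1]^k$ into $m=\lfloor(b/2)^{1/k}\rfloor^k$ cubes of side $\rho=m^{-1/k}$, with centers $z_i$. Let $\kappa=1/(8d)$ and $\psi(x)=\frac12+\frac12\sum_jx_j+\kappa|x|^2$. Cube $i$ receives the two buyers
$$\ell_i(x)=\psi(x)-\kappa|x-z_i|^2\qquad\text{and}\qquad\ell_i(x)+\kappa\rho^2\lambda_{l_i}((x-z_i)/\rho),$$
where the $l_i$ are independent and uniform in $\{1,\dots,N\}$. Both functions are affine. The coefficients of $\ell_i$ lie in $[3/8,5/8]$, and the perturbation changes each by at most $1/8$.

*The contexts.* Visit the cubes in turn. In cube $i$, show $z_i+\rho y_1,\dots,z_i+\rho y_N$ in order, each for a block of $\tau=\lfloor T/(mN)\rfloor$ rounds.

At these points $\ell_i\ge\psi-\kappa\rho^2/16$. Every other center is at distance at least $3\rho/4$, so its two buyers have value at most $\psi-3\kappa\rho^2/16$. Only the two buyers of cube $i$ therefore matter.

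*The loss.* Condition on the seller's randomness and on the indices of the other cubes. Let $S$ be the set of blocks in cube $i$ during which the seller would price above $\ell_i$ if the feedback came from $\ell_i$ alone. The true run agrees with this one before block $l_i$. It also agrees throughout that block if $l_i\notin S$.

- If $|S|\le N/2$, then $l_i\notin S$ with probability at least $1/2$. Block $l_i$ then costs at least $\tau\kappa\rho^2\theta/2=\Omega_d(T\varepsilon/(bn))=\Omega_d(n)$, by (2).
- If $|S|>N/2$, each block of $S$ before $l_i$ costs at least $3/8$. The expected loss is at least $\frac3{8N}\binom{|S|}2=\Omega(n)$.

Summing over the $m=\Theta_d(b)$ cubes gives $\Omega_d(bn)$. $\square$

We leave open whether the logarithms in Theorem 10 are needed when $b$ is just below $b_T$. We also do not know whether the rate of Theorem 2 can be attained in polynomial time, with no logarithmic loss, for $d\ge2$.

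## A Reduction to $L=1$

Our proofs for $L=1$ allow $T\ge1$ to be any real upper bound on the number of rounds.

For general $L$, split the domain into $\lceil L\rceil^d$ equal cubes. After rescaling a cube to $[0,1]^d$, the restriction of $f$ lies in $\mathcal F_\omega(1)$. In each cube, run the algorithm with horizon $T'=T/L^d\ge1$, and restart it after every $\lfloor T'\rfloor$ visits.

The critical scale of each run is $Lh$, so each has regret $O_d((Lh)^{-d})$. There are at most $\lceil L\rceil^d+2L^d$ runs. The total is $O_d(h^{-d})$.

## B Omitted proofs

### Proof of Theorem 3

We show by induction that every cell $Q$ opens with $\pi_Q\ge\sup_Qf$. This holds at the top cell. Prices fall only when they are refused, so such a cell of level $j$ always has $\pi_Q\ge\inf_Qf-Lw_j/k$. At a sale we therefore have
$$\pi_Q-Lw_j\le f\le\pi_Q+(1+1/k)Lw_j\quad\text{on }Q.\tag{3}$$
This proves the induction step. It also provides the intervals $Y$ in Algorithm 2.

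By (3), a child starts at most $6Lw_{j-1}$ above its infimum, so it sees at most $6k$ refusals. The top cell sees at most $k$. A cell above level 0 makes at most one sale, and a sale at level 0 loses at most $(1+1/k)Lw$. The regret is thus at most
$$(1+1/k)LwT+(6k+1)\sum_j\lceil1/w_j\rceil^d.$$
As $w\to0$, the sum is at most $(2+o(1))w^{-d}$. Take $k=d$ and $w^{d+1}=d^2/(LT)$. Then $w^{-d}=LwT/d^2$ and $LwT=d^{2/(d+1)}(LT)^{d/(d+1)}$, which gives the bound. $\square$

### Proof of Theorem 2 for $d=1$

Here $h^2\le\varepsilon\le h$ and $T\varepsilon=1/h$. We may assume $h\le2^{-16}$, since otherwise $T=O(1)$. By (1), $f$ is $2$-Lipschitz, so Step 1 takes $O(1/h)$ rounds. The algorithm uses at most $\lceil1/h\rceil+2T\varepsilon=O(1/h)$ intervals, which we regard as closed.

Let $u_I$ be $|I|$ times the difference between the supremum and the infimum of the secant slopes of $f$ on $I$.

**Claim.** *In Step 3, $y^--u_I\le f(x)\le y^++u_I$.*

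The set $P$ is always nonempty. It is defined by finitely many constraints of the form $\ell(y)\le p$ or $\ell(y)\ge p$, and $f$ satisfies all of them. Let $\ell\in P$ attain $y^+$, put $e=f-\ell$, and suppose $e(x)>u_I$.

If $e>0$ throughout $I$, let $\phi=1$. Otherwise $e(y_0)=0$ for some $y_0\in I$. The secant slope of $e$ between $y_0$ and $x$ exceeds $u_I/|I|$ in absolute value, so $e$ is strictly monotone. In this case let $\phi(y)=(y-y_0)/(x-y_0)$.

In both cases $\phi$ is affine and has the same sign as $e$ everywhere. Adding a small positive multiple of $\phi$ to $\ell$ therefore preserves every constraint and increases $\ell(x)$, a contradiction. The lower inequality is symmetric.

*Rounds with $W\le\varepsilon$.* By the claim, a refusal requires $\mu<u_I$. There are thus at most $1+u_I/\varepsilon$ refusals, and $\mu\le u_I+\varepsilon$ throughout. Each sale loses at most $2u_I+2\varepsilon$. These rounds cost $O(1+u_I/\varepsilon)$ in $I$.

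*Rounds with $W>\varepsilon$.* Identify $\ell$ with its two endpoint values. Let $P^+=P+[-z,z]^2$, where $z=\delta\varepsilon/2$. The area of $P^+$ stays between $4z^2\ge h^{9/2}$ and $1$. On $P^+$, the functional $\ell\mapsto\ell(x)$ has a range of length $W+2z\le2W$.

A refusal confines the new $P^+$ to a slab on which the functional varies by at most $\delta W+2z\le2\delta W$. The area of a planar convex set is at least half its width times its longest chord parallel to the slab. The area is therefore multiplied by at most $4\delta\le h^{1/8}$, and there are at most 36 refusals.

A sale removes the part of $P^+$ in the lowest $\delta W$ of the range. This part contains a homothetic copy of $P^+$ with ratio $\delta/2$, so the area is multiplied by at most $1-\delta^2/4$. There are thus $O(h^{-1/2}\log(1/h))$ sales, each losing at most $12h$. Altogether these rounds cost $O(1)$ in $I$.

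*Summing the $u_I$.* Fix a level-0 cell $[\alpha,\beta]$. For $x<y$ in this cell, (1) gives
$$\xi(x)-\varepsilon/h\le\frac{f(y)-f(x)}{y-x}\le\xi(y)+\varepsilon/h.$$
Hence the nondecreasing function $\zeta(x)=\sup_{[\alpha,x]}\xi$ satisfies $\xi\le\zeta\le\xi+2\varepsilon/h$. For $I=[\alpha',\beta']$ inside the cell, it follows that
$$u_I\le|I|\,(\zeta(\beta')-\zeta(\alpha'))+4\varepsilon.$$
Over all dyadic subintervals of the cell, the first terms sum to at most
$$2h(\zeta(\beta)-\zeta(\alpha))\le2h(\xi(\beta)-\xi(\alpha))+4\varepsilon.$$
The $\xi$ terms telescope over the cells. Since $O(1/h)$ intervals are used, we get $\sum_Iu_I=O(h+\varepsilon/h)$. The regret is $O(1/h+h/\varepsilon)=O(1/h)$. $\square$

### Proof of Lemma 4

Every notice is legitimate. In particular, $a_j<p+\varepsilon_0$ in Step 3, and a refused $p$ is positive and so equals $a_0$.

(a) A loose notice can occur only in a Step 2 round with $f(x)<p$. Such a round produces a loose notice or a too-high notice to $A_0$, each with conditional probability $1/2$.

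(b) Take $q_j=\sqrt{\varepsilon_{j+1}N_j^-/T}$. If $\sum_jq_j>1$, the stated bound exceeds $T$ and is trivial. Otherwise we count a loss of $1$ for each of the following rounds.

- Step 2 rounds. Posting $p+\varepsilon_0$ always produces a notice, so their expected number is at most $2(N_0^-+\sum_{j\ge1}N_j^+)$.
- Step 3 rounds with a raised price. Their expected number is at most $T\sum_jq_j$.
- Rounds in which $p$ is refused. Their expected number is at most $N_0^+$.

Every other round is a Step 3 round with loss $f(x)-p$. This is less than $2\varepsilon_J$ because $A_J$ is safe. Hence
$$f(x)-p\le2\varepsilon_0+\sum_{j<J}2\varepsilon_{j+1}\mathbf 1\{f(x)-p\ge2\varepsilon_j\}.$$
A Step 3 round with $f(x)-p\ge2\varepsilon_j$ sends *too low* to $A_j$ with conditional probability $q_j$. The expected number of such rounds is therefore at most $N_j^-/q_j$. Adding up the contributions proves the bound. $\square$

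### Proof of Lemma 5

Let $\eta=\min(1/2,H/B)$, and give each expert initial weight $1/N$. Predict the largest real $a$ such that the experts with $g_i(x)\ge a$ have total weight at least $1$. If there is none, predict $-\infty$.

- After *too low*, double the weights of the experts with $g_i(x)>a$. Their total weight was less than $1$, and they include a good expert.
- After *too high*, charge the experts with $g_i(x)\ge a$ using the price $y$, and multiply their weights by $1-\eta$. This removes weight at least $\eta$.

Let $n^-$ and $n^+$ count the two kinds of notice, and let $n^c$ count the charges to good experts. No weight ever exceeds $2$. The product of the good weights therefore gives
$$N^{-r}2^{n^-}(1-\eta)^{n^c}\le2^r,$$
so $n^-\le H+2\eta n^c$. The total weight stays positive, so $\eta n^+\le1+n^-$. Taking expectations, we get $\mathbb En^-\le3H$ and $\mathbb En^+\le4H/\eta\le8H+4B$. $\square$

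### Proof of Lemma 6

By Definition 1, for $\lambda\ge1$,
$$\lambda^{-d}m(\varepsilon)\le m(\lambda\varepsilon)\le\lambda^{-d/2}m(\varepsilon).\tag{4}$$
Choose $\rho$ with $\omega(\rho)=\varepsilon/(4d+4)$, and put $M=\omega(\rho)/\rho^2\ge1$. Then $\omega(r)\le\omega(\rho)+Mr^2$ for all $r$. Let
$$Z=\rho\mathbb Z^d\cap[-1,2]^d,\qquad\varphi_z(x)=2M|x-z|^2.$$
By (4), $|Z|=O_d(\rho^{-d})=O_d(m(\varepsilon))$.

The inequality $c_z(f)-\varphi_z\le f$ is immediate. For the other inequality, fix $x$ and put $z^*=x+\xi(x)/(4M)$. Choose $z\in Z$ with $|z-z^*|^2\le d\rho^2/4$. For any $y=x+w$ in the cube, (1) gives
$$\begin{aligned}f(y)+\varphi_z(y)-\varphi_z(x)&\ge f(x)-\omega(\rho)+M|w|^2+4M\langle w,z^*-z\rangle\\&\ge f(x)-\omega(\rho)-4M|z^*-z|^2\\&\ge f(x)-\varepsilon/4.\end{aligned}$$
Now take the infimum over $y$.

For the cover, note that $2M|x|^2+\max_z(c_z(f)-\varphi_z(x))$ is a maximum of affine functions. Its sup norm and Lipschitz constant are $O_d(M)$. By Bronshtein's theorem, such functions have an $(\varepsilon/2)$-cover of logarithmic size $O_d((M/\varepsilon)^{d/2})=O_d(\rho^{-d})$. Subtracting $2M|x|^2$ gives the required cover. $\square$

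### Proof of Theorem 2 for $d\ge2$

Let $\varepsilon_j=2^j\omega(h)$ and $R=h^{-d}=m(\varepsilon_0)=T\varepsilon_0$. Let $J$ be the first index with $\varepsilon_J>1$. Predictor $A_J$ always outputs $0$. It is safe and receives no notices.

For $j<J$, take the paraboloids of Lemma 6 at accuracy $\varepsilon_j$. Also take a cover of $\mathcal F_\omega(1)$ at the coarser accuracy $\Delta_j=2^{j/2}\varepsilon_j$. A single function suffices if $\Delta_j>1$.

Each $g$ in the cover defines an expert. The expert keeps heights $\hat c_z$, initially $c_z(g)+\Delta_j$, and outputs $\max_z(\hat c_z-\varphi_z(x))$. When charged, it lowers one maximizing height by $\varepsilon_j/2$.

Fix $g$ with $\|g-f\|_\infty\le\Delta_j$. Its heights start in $[c_z(f),c_z(f)+2\Delta_j]$. At a charge, the maximizing $z$ satisfies
$$\hat c_z-\varphi_z(x)>f(x)\ge c_z(f)-\varphi_z(x).$$
So a height is lowered only while it exceeds $c_z(f)$. This expert therefore always outputs at least $f(x)-3\varepsilon_j/4$, and it is charged at most $|Z|(4\Delta_j/\varepsilon_j+1)$ times.

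Let $A_j$ be the predictor of Lemma 5 with $r=1$. Since $d\ge2$, (4) gives
$$1\le m(\varepsilon_j)\le2^{-j}R,\qquad m(\Delta_j)\le2^{-3j/2}R.$$
Hence
$$N_j^-=O_d(1+2^{-3j/2}R),\qquad N_j^+=O_d(2^{-j/2}R),$$
and
$$\sqrt{T\varepsilon_{j+1}N_j^-}=O_d\big(\sqrt{2^jR}+2^{-j/4}R\big).$$
Because $2^{J-1}\le R$, every sum in Lemma 4(b) is $O_d(R)$. $\square$

*The polynomial-time variant.* At level $j$, take as experts the fixed functions $c-\varphi_z$, where $z\in Z$ and $c\in[0,1+8dM]$ is a multiple of $\varepsilon_j/2$. There are $O_d(\rho^{-d-2})=O_d(T^2)$ of them.

Rounding each $c_z(f)$ down gives $r=|Z|$ good experts. They lie below $f$, so they are never charged. Lemma 5 with $B=H$ gives $N_j^\pm=O_d(2^{-j}R\log2T)$. Since $J=O(\log2T)$, Lemma 4 gives regret $O_d(R\log^{3/2}2T)$.

### Proofs of Theorems 7 and 8

Suppose each of several points is shown for $\tau$ consecutive rounds. Independently, each has value $\beta$ with probability $\alpha$ and value $\beta+\gamma$ otherwise.

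Fix one point, and condition on the seller's randomness and on the other values. The two cases give the same feedback until the seller prices above $\beta$. If the seller never does so, the expected loss is at least $(1-\alpha)\gamma\tau$. Otherwise it is at least $\alpha\beta$. Each point thus costs at least
$$\min\{\alpha\beta,\ (1-\alpha)\gamma\tau\}.\tag{5}$$

For Theorem 7, use the centers $x_i$ of $\lfloor1/h\rfloor^d$ cubes of side $h$ with disjoint interiors. Set $\alpha=\beta=1/2$, $\gamma=c\,\omega(Lh)$ and $\tau=\lfloor Th^d\rfloor$, so that $\gamma\tau\ge c/2$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(-1/2,1/2)^d$ with $\psi(0)=1$, and let
$$f(x)=\tfrac12+\gamma\sum_{i\text{ high}}\psi((x-x_i)/h).$$
Its gradient is $O_d(\gamma/h)=O_d(cL)$. Its first-order Taylor remainder at distance $r$ is
$$O_d\big(\gamma\min\{r/h,(r/h)^2\}\big)=O_d(c\,\omega(Lr)).$$
So $f\in\mathcal F_\omega(L)$ for a small enough $c=c(d)$, and (5) gives regret $\Omega_d(h^{-d})$.

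For Theorem 8, let $\alpha=1/(d+2)$ and $w=(\alpha/(LT))^{1/(d+1)}$. Use $\lfloor1/w\rfloor^d$ grid points with spacing $w$, and set $\gamma=Lw$, $\beta=1-\gamma$ and $\tau=\lfloor Tw^d\rfloor$. The values are realized by the $L$-Lipschitz function
$$f(x)=\min\{1,\ \beta+L\operatorname{dist}_\infty(x,\text{low points})\}.$$
As $T\to\infty$, we have $\beta\to1$ and $\gamma\tau\to\alpha$. By (5), the regret is at least $(1-o(1))\alpha(1-\alpha)w^{-d}$, which is the stated bound. $\square$

### Proof of Lemma 11

Choose $k_t\in K$ with $\langle k_t,x_t\rangle=\sigma_K(x_t)$. By moving $v_t$ toward $k_t$, we may assume that $w_t=v_t-k_t$ satisfies $\langle w_t,x_t\rangle=\eta$. The other hypotheses are preserved by convexity. Define
$$C_t=\{y\in\mathbb B:\langle y,x_t\rangle\ge1-\eta/4\},\qquad E_t=\{k_t+\theta w_t+y:\ \theta\in[\tfrac12,1],\ y\in C_t\}.$$
Every $u\in E_t$ satisfies $\langle u,x_t\rangle>\sigma_K(x_t)+1$, and $\langle u,x_s\rangle\le\sigma_K(x_s)+1$ for $s<t$. The sets $E_t$ are therefore disjoint. Moreover, $G(u)=\operatorname{dist}(u,K)-1$ lies in $(0,D]$ on each of them.

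The cap $C_t$ has volume $\Omega_d(\eta^{(d+1)/2})$ and lies within distance $\sqrt{\eta/2}$ of $x_t$. So $E_t$ contains $1+\lfloor|w_t|/(4\sqrt\eta)\rfloor$ disjoint translates of it, and
$$\operatorname{vol}(E_t)=\Omega_d\big((|w_t|+\sqrt\eta)\,\eta^{d/2}\big).$$
For $u=k_t+\theta w_t+y\in E_t$, we also have
$$G(u)\le\frac{|\theta w_t+y|^2-1}2\le\eta+|w_t|\sqrt\eta+\frac{|w_t|^2}2\le(|w_t|+\sqrt\eta)^2.$$
These two estimates give $\int_{E_t}G^{-1/2}=\Omega_d(\eta^{d/2})$.

By Steiner's formula, $\operatorname{vol}(K+(1+r)\mathbb B)$ has derivative $O_d(1)$ for $0\le r\le8$. Hence
$$\int_{\{0<G\le D\}}G^{-1/2}=O_d\Big(\int_0^Dr^{-1/2}\,dr\Big)=O_d(\sqrt D).$$
Dividing this by the lower bound for each $E_t$ proves the lemma. $\square$

### Proof of Theorem 10

Corollary 9 covers the cases $d=2$ and $b\ge b_T$, so assume $d\ge3$ and $b<b_T$. Normalize the contexts to unit length and divide the buyers by $\sqrt d$. This changes losses by a factor of at most $d$. Now $f=\sigma_K$, where $K\subseteq\mathbb B$ is the convex hull of at most $b$ points.

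Write $R=R(b,T)$. Set $\varepsilon_0=1/T$, and for $j\ge1$ set
$$\varepsilon_j=2^{j-1}\varepsilon,\qquad\Delta_j=4^{j-1}\Delta.$$
Let $J=O(\log T)$ be the first index with $\Delta_J\ge1$. By (2) and $\varepsilon\le\Delta<1$, we have $2\varepsilon_0\le\varepsilon_j\le\sqrt{\Delta_j}<2$ for $1\le j\le J$.

*The finest predictor.* Let $S$ initially consist of the functions $\max_{i\le b}\langle w_i,x\rangle-\varepsilon_0/3$, with the $w_i$ taken from an $(\varepsilon_0/3)$-net of $\mathbb B$. Then $\log|S|=O_d(b\log T)$, and some $g^*\in S$ satisfies $f-\varepsilon_0<g^*\le f$.

Fix $\nu\ge2$. Predictor $A_0$ outputs the $\lceil|S|/\nu\rceil$-th largest value $a$ of $g(x)$ over $g\in S$. After *too high*, it deletes the functions with $g(x)\ge a$, which form at least a $1/\nu$ fraction of $S$. After *too low*, it deletes those with $g(x)\le a$, which leaves less than a $1/\nu$ fraction. The function $g^*$ is never deleted, so
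$$N_0^+=O_d(\nu b\log T),\qquad N_0^-=O_d(b\log T/\log\nu).$$

*The other predictors.* An expert at level $j\ge1$ keeps a compact convex set $P$. It outputs $\sigma_P(x)-3\varepsilon_j/4$, or $-\infty$ if $P$ is empty. When charged with $y$, it intersects $P$ with $\{v:\langle v,x\rangle\le y\}$.

Suppose that initially $K\subseteq P\subseteq K+2\Delta_j\mathbb B$. These inclusions persist, so the expert is good. At any charge, a maximizer $v\in P$ satisfies $\langle v,x\rangle>\sigma_K(x)+3\varepsilon_j/4$. If the notice is not loose, every point that remains in $P$ satisfies $\langle v,x\rangle\le\sigma_K(x)+\varepsilon_j/2$.

Apply Lemma 11 to the charges that are not loose, with the body $K+(\varepsilon_j/2)\mathbb B$, $\eta=\varepsilon_j/4$ and $D=2\Delta_j$. Lemma 4(a) bounds the loose ones. By (2), the expected number of charges is at most
$$B_j=O_d(\Delta_j^{1/2}\varepsilon_j^{-d/2})+N_0^+=O_d(2^{-j(d-2)/2}R)+N_0^+.$$

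Let $A_J$ be the single expert that starts from $P=\mathbb B$, with too-high notices treated as charges. It is safe, and $N_J^+=B_J$.

For $1\le j<J$, take one expert $P=K'+\Delta_j\mathbb B$ for each $K'$ in a Hausdorff $\Delta_j$-cover from Bronshtein's theorem. One of them satisfies the initial inclusions. Lemma 5 applies with $r=1$, $B=B_j$ and
$$H=O_d(\Delta_j^{-(d-1)/2})=O_d(2^{-j(d-1)}b).$$
Using (2), we obtain
$$N_j^+=O_d(2^{-j(d-2)/2}R+N_0^+),\qquad\sqrt{T\varepsilon_{j+1}N_j^-}=O_d(2^{-j(d-2)/2}R).$$

The geometric series converge because $d\ge3$. Lemma 4(b) therefore bounds the regret by
$$O_d\Big(R+R\sqrt{\log T/\log\nu}+\nu b\log^2T\Big).$$
Since $b\le R$, the choice $\nu=2$ gives the general bound. If $b\le T^\gamma$ with $\gamma<(d-1)/(d+1)$, then $n\ge T^c$ for some $c=c(d,\gamma)>0$. The choice $\nu=2+\sqrt n$ then gives $O_{d,\gamma}(R)$. $\square$
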